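# A Direct Construction of Canonical Forms for Invertible Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A domain counterfactual predicts how an observation would change if its latent causes were governed by the mechanisms of another domain. Estimating it under a sparsity constraint seems to require a search over all sets of intervened variables. Zhou, Bai, Kulinski, Kocaoglu and Inouye removed this search by showing that every invertible latent domain causal model has an equivalent canonical model, of the same sparsity, whose intervened variables come last. Their proof normalizes one domain and then moves the intervened variables by a sequence of swaps. We prove the theorem with one substitution: keep each intervened variable, and replace every other variable by its own noise. The proof needs no auxiliary lemma and no continuity assumption, and it leaves the intervened variables unchanged. We also give short proofs of the accompanying equivalence criterion and error bound, and show that counterfactual equivalence alone does not preserve sparsity.

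## 1 Introduction

Data from several domains can often be described by latent causal models that differ in only a few mechanisms (Schölkopf et al., 2021). Recovering the latent variables is hard, but some causal questions do not depend on how those variables are chosen. Zhou et al. (2024) study one such question, the *domain counterfactual*, for invertible latent domain causal models (ILDs). Their estimator rests on their Theorem 3, which we call the canonical form theorem. It says that an ILD with $k$ intervened variables can be replaced by one in which exactly the last $k$ variables are intervened, with no change to any domain distribution or counterfactual.

Relabeling the variables does not prove this, because an intervened variable may have a child that is not intervened. The only earlier proof that we know is the original one, summarized in Table 1. Our starting point is that the *noise* of such a child has no parents, so it can be placed first. Since the child's mechanism is shared by all domains, the mixing function can recompute the child from this noise.

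Our contributions are the following. Theorems are numbered as in Zhou et al. (2024).

- **C1** We prove the canonical form theorem by one explicit change of latent variables (Theorem 3). The whole proof is Appendix A.1, and it uses only the definitions.
- **C2** We obtain a stronger conclusion: the last $k$ variables of the canonical model are the original intervened variables.
- **C3** We give short proofs of the equivalence criterion and the error bound (Theorems 1 and 2). A further claim in their Theorem 1, that equivalent models have equal sparsity, is false (Example 1).

**Table 1:** The two proofs of the canonical form theorem.

| Task | Zhou et al. (2024) | This paper |
|---|---|---|
| Build the model | Normalize one domain, iterate swaps, undo the normalization | One substitution |
| Check the causal order | Swapping lemma, four cases | Read off the new equations |
| Find the intervention set | A lemma on inverses, four cases per swap, invariance under normalization | One identity |
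| Reach canonical form | A rule for choosing swaps and a stopping argument | By construction |

**Notation.** Let $[m]=\{1,\dots,m\}$. For $A\subseteq[m]$, the vector $z_A$ lists the entries of $z$ with indices in $A$ in increasing order, and $z_{<j}=(z_1,\dots,z_{j-1})$. The $j$-th output of a map $f$ is $[f]_j$. A map is *autoregressive* if each $[f]_j$ depends only on the first $j$ inputs. Domains are indexed by $d\in[N_d]$, and all maps are measurable.

## 2 Invertible Latent Models and Their Domain Counterfactuals

This section recalls the setting of Zhou et al. (2024).

### 2.1 ILD Model

A latent structural causal model (SCM) is an ordered system of equations $z_j=\varphi_j(z_{<j},\epsilon_j)$, $j\in[m]$. We identify it with its solution map $f:\epsilon\mapsto z$, which is autoregressive.

**Definition 1 (ILD).** An ILD $(g,\mathcal F)$ consists of a bijective mixing function $g:\mathcal Z\to\mathcal X$, where $\mathcal Z\subseteq\mathbb R^m$, and a family $\mathcal F=\{f_d\}$ of bijective latent SCMs $f_d:\mathbb R^m\to\mathcal Z$, with mechanisms $\varphi_{d,j}$. Domain $d$ generates $x=G_d(\epsilon)$, where $G_d=g\circ f_d$ and $\epsilon\sim\mathcal N(0,I_m)$.

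**Definition 2 (Intervention Set).** Put
$$\mathcal I(f_d,f_{d'})=\{j:[f_d^{-1}]_j\ne[f_{d'}^{-1}]_j\},\qquad \mathcal I(\mathcal F)=\bigcup_{d,d'}\mathcal I(f_d,f_{d'}).$$

These are exactly the variables whose mechanisms differ (Appendix B.1). Zhou et al. treat "invertible SCM" and "autoregressive bijection" as interchangeable. The two notions agree for continuous maps, but not for all maps. Appendix B.3 shows that their canonical form theorem holds under either reading.

### 2.2 Equivalence of ILDs

The domain counterfactual of $x$ from $d$ to $d'$ is $x_{d\to d'}=G_{d'}\circ G_d^{-1}(x)$.

**Definition 3 (Equivalence).** Two ILDs are *distributionally equivalent* ($\simeq_D$) if $G_d(\epsilon)$ and $G'_d(\epsilon)$ have the same law for every $d$. They are *counterfactually equivalent* ($\simeq_C$) if $G_{d'}\circ G_d^{-1}=G'_{d'}\circ (G'_d)^{-1}$ for all $d,d'$.

**Theorem 1 (Criterion for Counterfactual Equivalence).** *Two ILDs satisfy $(g,\mathcal F)\simeq_C(g',\mathcal F')$ if and only if there are bijections $h_1,h_2$ such that $g'=g\circ h_1^{-1}$ and $f'_d=h_1\circ f_d\circ h_2$ for all $d$.*

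The proof is in Appendix A.2. The original statement adds that $\simeq_C$ forces $|\mathcal I(\mathcal F)|=|\mathcal I(\mathcal F')|$. This fails even for affine models that are also distributionally equivalent.

**Example 1.** On $\mathbb R^2$, let $g=f_1=\mathrm{Id}$ and $f_2(\epsilon)=\epsilon+(1,1)$. Let $Q$ be the rotation taking $(1,1)$ to $(0,\sqrt2)$, and let $g'=Q^{-1}$, $f'_1=\mathrm{Id}$ and $f'_2(\epsilon)=\epsilon+(0,\sqrt2)$. Then $G'_d=G_d\circ Q^{-1}$, so the models are equivalent in both senses. Their intervention sets are $\{1,2\}$ and $\{2\}$.

Neither proof of the canonical form theorem uses the false clause.

## 3 Sparse ILD Models

Sparsity enters the theory twice: in a bound on counterfactual error, and in the canonical form that makes the constraint easy to impose.

### 3.1 Counterfactual Error Bound

Fix a true ILD $M^*=(g^*,\mathcal F^*)$. Let $(x,d)$ be drawn from its data distribution, let $d'$ be an independent copy of $d$, and let $\epsilon$ be independent of both labels. The distance $d_C(M,M')$ is the $L^2$ distance between the two models' values of $x_{d\to d'}$. For $M=(g,\mathcal F)$, put
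$$\Delta(M)=\max_{i\in[m]}\mathbb E\big[[f_d(\epsilon)-f_{d'}(\epsilon)]_i^2\big],\qquad R(M)=|\mathcal I(\mathcal F)|\,L_g^2\,\Delta(M),$$
where $L_g$ is the Lipschitz constant of $g$. Let $\mathcal M(k)$ consist of the ILDs $M\simeq_DM^*$ with at most $\max\{k,|\mathcal I(\mathcal F^*)|\}$ intervened variables.

**Theorem 2 (Error Decomposition).** *Let $B=\sup_{M\in\mathcal M(k)}d_C(M,M^*)$. Every ILD $\hat M$ satisfies*
$$d_C(\hat M,M^*)\le\inf_{M\in\mathcal M(k)}d_C(\hat M,M)+B.$$
*If all mixing functions are required to be Lipschitz, then $B^2\le\sup_{M\in\mathcal M(k)}R(M)+R(M^*)$.*

The proof is in Appendix A.3. It shows that the second inequality holds for a degenerate reason: its right side is infinite whenever $B>0$. Corollary 1 below gives a bound for each individual model.

### 3.2 Canonical Form

**Definition 4 (Canonical ILD).** An ILD is *canonical* if $\mathcal I(\mathcal F)=\{m-k+1,\dots,m\}$, where $k=|\mathcal I(\mathcal F)|$.

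**Theorem 3 (Canonical Form).** *For every ILD $(g,\mathcal F)$ there is a canonical ILD $(g',\mathcal F')$ that is counterfactually and distributionally equivalent to it and has $|\mathcal I(\mathcal F')|=|\mathcal I(\mathcal F)|$.*

*Explicitly, let $I=\mathcal I(\mathcal F)$, $S=[m]\setminus I$ and $P\epsilon=(\epsilon_S,\epsilon_I)$. Then one may take*
$$h(z)=\big([f_1^{-1}(z)]_S,\;z_I\big),\qquad g'=g\circ h^{-1},\qquad f'_d=h\circ f_d\circ P^{-1}.\tag{1}$$

Appendix A.1 contains the proof and a worked example. If the original model consists of affine bijections, homeomorphisms or diffeomorphisms of $\mathbb R^m$, then so does the new one (Appendix B.2).

Because $h$ keeps $z_I$, the counterfactual error can be bounded by the shifts of the original intervened variables.

**Corollary 1.** *For an ILD $M$, let $\lambda(M)$ be the Lipschitz constant of the map $g'$ in (1). If $M\simeq_DM^*$ and both constants are finite, then*
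$$d_C(M,M^*)\le\lambda(M)\sqrt{|\mathcal I(\mathcal F)|\,\Delta(M)}+\lambda(M^*)\sqrt{|\mathcal I(\mathcal F^*)|\,\Delta(M^*)}.$$

The proof is in Appendix A.4.

## 4 Related Work

**Domain Counterfactuals.** The model, Theorems 1 and 2, and the existence statement of Theorem 3 are due to Zhou et al. (2024). We keep their strategy of absorbing a latent bijection into $g$ while permuting the Gaussian noise. Their normalization by $f_1^{-1}$ is the closest precedent for (1). It converts *every* variable to its noise in the first domain, whereas we convert only the variables with shared mechanisms. The proof of Corollary 1 follows their idea of comparing both counterfactuals with the factual sample. For observed bijective models, Nasr-Esfahany et al. (2023) and Chen and Du (2025) describe counterfactual equivalence through bijections of the noise.

**Reparametrizing Causal Models.** Replacing a latent variable by its noise is the non-centered parametrization of hierarchical modeling (Papaspiliopoulos et al., 2007). Brehmer et al. (2022) use noise coordinates in causal representation learning, exploiting the fact that an intervention affects only the coordinate of its target. Recursion (2) below solves the submodel $\mathrm{do}(z_I=w_I)$ of Pearl (2009). Substituting such a solution into the remaining equations is how Bongers et al. (2021) marginalize an SCM. Our contribution is to observe that these familiar operations, applied to the non-intervened variables, already produce the canonical form.

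## 5 Conclusion

Intervened variables can be placed last because every shared mechanism can be moved into the mixing function, leaving only a parentless noise variable behind. This gives the canonical ILD by a formula, and each of its properties can be checked directly. Appendix C records the limits of these results.

## References

- S. Bongers, P. Forré, J. Peters and J. M. Mooij. Foundations of structural causal models with cycles and latent variables. *Annals of Statistics* 49(5):2885–2915, 2021.
- J. Brehmer, P. de Haan, P. Lippe and T. Cohen. Weakly supervised causal representation learning. *NeurIPS*, 2022.
- Y. Chen and D. Du. Exogenous isomorphism for counterfactual identifiability. *ICML*, 2025. arXiv:2505.02212.
- A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.
- A. Nasr-Esfahany, M. Alizadeh and D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023. arXiv:2302.02228.
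- O. Papaspiliopoulos, G. O. Roberts and M. Sköld. A general framework for the parametrization of hierarchical models. *Statistical Science* 22(1):59–73, 2007.
- J. Pearl. *Causality*, 2nd edition. Cambridge University Press, 2009.
- B. Schölkopf, F. Locatello, S. Bauer, N. R. Ke, N. Kalchbrenner, A. Goyal and Y. Bengio. Toward causal representation learning. *Proceedings of the IEEE* 109(5):612–634, 2021.
- Z. Zhou, R. Bai, S. Kulinski, M. Kocaoglu and D. I. Inouye. Towards characterizing domain counterfactuals for invertible latent causal models. *ICLR*, 2024. arXiv:2306.11281.

# Appendix

## A Proofs

### A.1 Proof of Theorem 3

The entries of $w=h(z)$ and of $P\epsilon$ keep their original labels $j\in[m]$. Only their order is new: first $S$, then $I$, each increasing.

**Step 1: The new model is an ILD.** If $w=h(z)$, then
$$z_j=\varphi_{1,j}(z_{<j},w_j)\quad(j\in S),\qquad z_j=w_j\quad(j\in I).\tag{2}$$
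Reading (2) for $j=1,\dots,m$ recovers $z$ from $w$, and expresses $z_{<j}$ as a function $r_j(w_1,\dots,w_{j-1})$. Hence $h$ is a bijection onto $\mathcal Z'=h(\mathcal Z)$, and (1) defines bijections $g':\mathcal Z'\to\mathcal X$ and $f'_d:\mathbb R^m\to\mathcal Z'$.

By the definition of $S$, we have $[f_1^{-1}]_S=[f_d^{-1}]_S$ for every $d$. Therefore $w=f'_d(P\epsilon)=h(f_d(\epsilon))$ satisfies
$$w_j=\epsilon_j\quad(j\in S),\qquad w_j=\varphi_{d,j}\big(r_j(w_1,\dots,w_{j-1}),\,\epsilon_j\big)\quad(j\in I).\tag{3}$$
For $j\in I$, the labels $1,\dots,j-1$ still precede $j$ in the new order. So (3) is an SCM in that order, with solution map $f'_d$.

**Step 2: It is canonical, with the same sparsity.** By (1),
$$(f'_d)^{-1}\circ h=P\circ f_d^{-1}.$$
Since $h$ is onto $\mathcal Z'$, the outputs labeled $j$ of $(f'_d)^{-1}$ and $(f'_{d'})^{-1}$ differ exactly when $[f_d^{-1}]_j\ne[f_{d'}^{-1}]_j$. Thus the intervened labels are again those in $I$, and they occupy the last $|I|$ positions.

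**Step 3: It is equivalent to the original.** By (1),
$$G'_d=G_d\circ P^{-1}.$$
The permutation $P$ cancels in $G'_{d'}\circ(G'_d)^{-1}$, which gives $\simeq_C$. It preserves the standard normal density and has $|\det P|=1$, which gives $\simeq_D$. ∎

**Example 2.** Suppose that $a_d$ and $b_d$ both vary with $d$ in the chain
$$z_1=a_d+\epsilon_1,\qquad z_2=z_1^2+\epsilon_2,\qquad z_3=b_dz_2+\epsilon_3.$$
Here $I=\{1,3\}$, and the chain has no other causal order. Replacing $z_2$ by $w_2=z_2-z_1^2$ gives the canonical system
$$w_2=\epsilon_2,\qquad w_1=a_d+\epsilon_1,\qquad w_3=b_d(w_1^2+w_2)+\epsilon_3,$$
with mixing function $g'(w_2,w_1,w_3)=g(w_1,\,w_1^2+w_2,\,w_3)$.

### A.2 Proof of Theorem 1

The equation $G_{d'}\circ G_d^{-1}=G'_{d'}\circ(G'_d)^{-1}$ rearranges to $G_d^{-1}\circ G'_d=G_{d'}^{-1}\circ G'_{d'}$. So $\simeq_C$ holds exactly when one bijection $h_2$ satisfies $G'_d=G_d\circ h_2$ for all $d$.

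The condition $g'=g\circ h_1^{-1}$ has the unique solution $h_1=(g')^{-1}\circ g$. For this $h_1$, the equation $G'_d=G_d\circ h_2$ is equivalent to $f'_d=h_1\circ f_d\circ h_2$. ∎

### A.3 Proof of Theorem 2

The triangle inequality gives $d_C(\hat M,M^*)\le d_C(\hat M,M)+B$ for every $M\in\mathcal M(k)$, which proves the first claim.

For the second, suppose first that $\Delta$ vanishes on $\mathcal M(k)$. Then each of these models, including $M^*$, has $x_{d\to d'}=x$ almost surely, so $B=0$.

Otherwise choose $M\in\mathcal M(k)$ with $\Delta(M)>0$. Its intervention set is nonempty. We show that $\sup R=\infty$, and may assume $\Delta(M)<\infty$. The uncountably many points $f_1(0,\dots,0,t)$ differ only in their last coordinate. So two of them, $z$ and $\tilde z$, have last coordinates $a<b$ with $b-a\le\sqrt{\Delta(M)}/4$.

For $0<\delta<1$, let $\psi$ act on the last coordinate by the continuous function that is the identity below $a$, has slope $\delta$ on $[a,b]$, and has slope $1$ above $b$. The ILD $M_\delta=(g\circ\psi^{-1},\{\psi\circ f_d\})$ has the same maps $G_d$ and the same intervention set as $M$, and its mixing function is Lipschitz. Hence $M_\delta\in\mathcal M(k)$.

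Since $\psi$ moves points by at most $b-a$, we have $\sqrt{\Delta(M_\delta)}\ge\sqrt{\Delta(M)}/2$. Also,
$$L_{g\circ\psi^{-1}}\ge\frac{\|g(z)-g(\tilde z)\|}{\delta(b-a)}.$$
Thus $R(M_\delta)\to\infty$ as $\delta\to0$. ∎

### A.4 Proof of Corollary 1

By (1) and (3), $G_d(\epsilon)=g'(\epsilon_S,[f_d(\epsilon)]_I)$. Since $M\simeq_DM^*$, we may write $x=G_d(\epsilon)$, so
$$\mathbb E\|x_{d\to d'}-x\|^2\le\lambda(M)^2\sum_{i\in I}\mathbb E\big[[f_{d'}(\epsilon)-f_d(\epsilon)]_i^2\big]\le\lambda(M)^2\,|I|\,\Delta(M).$$
The same estimate holds for $M^*$. Apply the triangle inequality in $L^2$ through $x$. ∎

## B Discussion of the Model

Appendix A.1 does not use this section, which shows that the canonical form theorem is insensitive to the conventions of Section 2.1.

### B.1 Interventions as Changes of Mechanism

Let $f$ be a bijective SCM and let $z\in\mathcal Z$. Then $[f^{-1}(z)]_j$ is the unique $t$ with $\varphi_j(z_{<j},t)=z_j$, since a second solution would give a second preimage of $z$. So equal mechanisms give equal inverse coordinates.

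Conversely, suppose $[f_d^{-1}]_j=[f_{d'}^{-1}]_j$. For any $t$, every attainable $z_{<j}$ extends to some $z\in\mathcal Z$ with $[f_d^{-1}(z)]_j=t$. For this point, $\varphi_{d,j}(z_{<j},t)=z_j=\varphi_{d',j}(z_{<j},t)$. So the mechanisms agree at all attainable parent values.

### B.2 Latent Space and Regularity

Suppose $\mathcal Z=\mathbb R^m$. Running (2) from any $w\in\mathbb R^m$ gives a point $z$, and the uniqueness in B.1 shows that $h(z)=w$. Hence $\mathcal Z'=\mathbb R^m$.

By B.1, the map $f_1^{-1}$ is autoregressive, so
$$\varphi_{1,j}(z_{<j},t)=\big[f_1\big([f_1^{-1}(z_{<j},0)]_{<j},\,t,\,0\big)\big]_j,$$
where zeros fill the remaining coordinates. Thus $h$ and $h^{-1}$ are built by composing coordinates of $f_1$ and $f_1^{-1}$. They are affine, continuous or smooth whenever both of these maps are.

### B.3 Arbitrary Autoregressive Bijections

Every *continuous* autoregressive injection $f:\mathbb R^m\to\mathbb R^m$ is an SCM. Indeed, invariance of domain states that a continuous injection of $\mathbb R^m$ into itself is open. So $[f]_1$ is a continuous open function of $\epsilon_1$. It has no local extremum and is therefore injective. With $\epsilon_1$ fixed, the other outputs form a continuous autoregressive injection of $\mathbb R^{m-1}$. By induction, $z_{<j}$ determines $\epsilon_{<j}$, so $z_j$ is a function of $(z_{<j},\epsilon_j)$.

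This can fail without continuity. For integers $n,l$ and $s,t\in[0,1)$, put
$$f(n+s,\;l+t)=\big(\lfloor n/2\rfloor+s,\;\;2l+(n\bmod2)+t\big).$$
This is an autoregressive bijection of $\mathbb R^2$. However, $f(0,0)=(0,0)$ and $f(1,0)=(0,1)$, so $z_2$ is not a function of $(z_1,\epsilon_2)$.

Suppose that Definition 1 is widened to admit all autoregressive bijections. The existence statement of Theorem 3 still holds. If $S$ is empty, the model is already canonical. Otherwise, take a Borel isomorphism $\beta:\mathbb R\to\mathbb R^m$. One exists because any two uncountable standard Borel spaces are isomorphic (Kechris, 1995, Theorem 15.6). The map
$$T(y)=\Big([\beta(y_1)]_{<m},\;\beta^{-1}\big([\beta(y_1)]_m,y_2,\dots,y_m\big)\Big)$$
is a bijection of $\mathbb R^m$, being $\beta\times\mathrm{Id}$ followed by $\mathrm{Id}\times\beta^{-1}$.

Now use $h=T\circ P\circ f_1^{-1}$ in (1). Since $S$ is nonempty, $P\circ f_1^{-1}\circ f_d\circ P^{-1}$ fixes the first coordinate. The first $m-1$ outputs of $f'_d$ therefore depend only on its first input, so $f'_d$ is autoregressive. Steps 2 and 3 of Appendix A.1 use only that $h$ is a bijection, and they apply unchanged.

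## C Limitations

Theorem 3 preserves the sparsity of the given model. As Example 1 shows, this need not be the least sparsity in its equivalence class. The canonical model also need not belong to the same neural architecture as the original. Finally, our proof of the second inequality in Theorem 2 uses the full class of Lipschitz mixing functions. For a restricted class we claim only Corollary 1, whose constant $\lambda(M)$ may exceed $L_g$.
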